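# Approximate Decision Reducts Common to All Convex Normalized Decision Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate decision reduct depends on the normalized decision function by which it is evaluated. Suppose that, in a table with $r$ decision classes, every function with a convex decision measure has an $\varepsilon$-approximate reduct of at most $k$ attributes. We ask how many attributes are needed to serve all these functions at once, with a larger tolerance $\varepsilon'$. The worst-case answer is $k$ times a factor independent of the numbers of objects and attributes. For fixed $0<\varepsilon<\varepsilon'<1$, the factor is $\Theta(r)$ if tolerances are additive, and lies between $\Omega(r)$ and $O(r^3\log r)$ if they are relative. For fixed $r\ge2$ and $\varepsilon'=2\varepsilon$, it is $(\log(1/\varepsilon))^{1+o(1)}$ in both cases. Without convexity it is infinite, already for $r=2$ and $\varepsilon'<1/2$.

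## 1. Introduction

In an inconsistent decision table, objects with the same description may have different decisions. Reduction of attributes in the sense of rough sets ([15]) then depends on how such conflicts are resolved. Ślęzak [18] described the possible strategies by normalized decision functions $\phi$. He evaluated a set of attributes by the expected accuracy of $\phi$-based classification. An $\varepsilon$-approximate $\phi$-decision reduct is a minimal set that keeps a $1-\varepsilon$ fraction of the accuracy of the whole table. He proved that smallest such reducts are NP-hard to find, and that adding attributes does no harm if the measure induced by $\phi$ is convex. He also suggested tuning $\phi$ automatically.

In that approach the strategy is fixed first and the attributes are selected afterwards. We ask how far this order can be reversed. A common reduct would let us discard the other attributes once and tune $\phi$ later. For $\varepsilon=0$ this costs no more than the most demanding single function, because preserving a strictly convex measure preserves all decision distributions.

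For $\varepsilon>0$ there is a price. We construct tables in which every normalized decision function is served almost perfectly by a *single* attribute, while every set of $o(r)$ attributes loses almost all accuracy for some function with a convex measure. Here $r$ is the number of decision classes. A second construction forces $\Omega(\log(1/\varepsilon))$ attributes for $r=2$, even after the tolerance is doubled.

We then show that these examples are close to the worst possible. The first has the optimal order in $r$ for fixed additive tolerances. The second is optimal for every fixed $r$ up to a factor $O((\log\log(1/\varepsilon))^2)$. Our upper bounds assert the existence of small sets and are not polynomial time algorithms.

Exact reducts for different treatments of inconsistency were compared in [10] and [14]. Comparing information under all decision criteria goes back to Blackwell [4] and Le Cam [11], and was applied to features in [16]. The closest work known to us concerns omnipredictors ([7]), which are single predictors good for many losses. In particular, [6] merges predictors fitted to individual losses when there are two classes. That work bounds samples or computation, whereas we bound the number of attribute sets to be merged.

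The potential argument usual in that area (cf. [8]) gives, in our setting, a bound polynomial in $1/(\varepsilon'-\varepsilon)$ for Lipschitz measures. We need no continuity, which matters because the measure of the generalized decision is discontinuous. For $\varepsilon'=2\varepsilon$ we also replace the polynomial dependence by an almost logarithmic one. We know of no earlier bounds for the quantities studied here. Borrowed techniques are credited where they are used.

Section 2 introduces common reducts and states the main result. Section 3 gives the lower bounds. Sections 4 and 5 give upper bounds in terms of the number of classes and of the tolerance, respectively. Section 6 lists what remains open. The Appendices contain the proof of Theorem 5.1.

## 2. Common Approximate Decision Reducts

Let $\mathbf A=(U,A,d)$ be a decision table with at most $r$ decision values, $r\ge2$. For $B\subseteq A$, a *$B$-class* is a maximal set of objects that agree on $B$. Let $s_B(u)$ be the distribution of $d$ in the $B$-class of $u$, and let $\operatorname{Av}$ denote the average over $u\in U$. Inequalities between vectors are coordinatewise. If $B\subseteq C$, then $s_B$ is the mean of $s_C$ on each $B$-class. Hence

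$$\operatorname{Av}\langle \ell,s_C\rangle=\operatorname{Av}\langle \ell,s_B\rangle\quad\text{for every }\ell:U\to\mathbb R^r\text{ constant on }B\text{-classes}.\tag{1}$$

Let $\triangle_*$ be the set of finite probability vectors, with trailing zeros ignored.

**Definition 2.1.** ([18]) A map $\phi:\triangle_*\to\triangle_*$ is a *normalized decision function*, written $\phi\in NDF$, iff $s[i]=0$ implies $\phi(s)[i]=0$, and $s[i]\le s[j]$ implies $\phi(s)[i]\le\phi(s)[j]$. Its measures are

$$e_\phi(s)=\langle s,\phi(s)\rangle,\qquad E_\phi(B)=\operatorname{Av}e_\phi(s_B).$$

Put $R_\phi(B)=E_\phi(A)-E_\phi(B)$. The set $B$ *$\varepsilon$-approximately $\phi$-defines* $d$ iff

$$R_\phi(B)\le\varepsilon E_\phi(A).\tag{2}$$

The function $\partial$ returns the uniform distribution on the support of $s$. The majority function $m$ returns the uniform distribution on its largest coordinates. By Proposition 5.2 of [18],

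$$1/|\operatorname{supp}s|=e_\partial(s)\le e_\phi(s)\le e_m(s)=\max_i s[i].$$

Thus $1/r\le E_\phi(B)\le1$, and $e_\phi=1$ at the vertices of the simplex.

We call $\phi\in NDF$ *convex* iff $e_\phi$ is convex. Examples are $\partial$, $m$ and the identity. For convex $\phi$, Jensen's inequality shows that $E_\phi$ is monotone under inclusion.

**Definition 2.2.** For $0<\varepsilon<\varepsilon'<1$, let $\rho(r,\varepsilon,\varepsilon')$ be the least integer $K\ge0$, or infinity if there is none, such that the following holds for all $k$ and all tables with at most $r$ decision values:

> If for each convex $\phi$ some set of at most $k$ attributes $\varepsilon$-approximately $\phi$-defines $d$, then some set of at most $Kk$ attributes $\varepsilon'$-approximately $\phi$-defines $d$ for all convex $\phi$.

A minimal set with the latter property is a *common $\varepsilon'$-approximate reduct*. The number $\rho^+(r,\varepsilon,\varepsilon')$ is defined in the same way for *additive* tolerances, that is, with (2) replaced by $R_\phi(B)\le\varepsilon$.

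**Remark 2.1.** The class $CNDF$ of [18] has an extra requirement on the case of equality in the convexity inequality. Using it would change neither $\rho$ nor $\rho^+$. For convex $\phi$ and $0<t\le1$, the function $(1-t)\phi+t\cdot id$ has a strictly convex measure, so it belongs to $CNDF$. Since $A$ has finitely many subsets, both the premise and the conclusion above pass to the limit $t\to0$.

**Theorem 2.1.**

1. *For fixed $0<\varepsilon<\varepsilon'<1$ and $r\to\infty$, we have $\rho^+(r,\varepsilon,\varepsilon')=\Theta(r)$, while $\rho(r,\varepsilon,\varepsilon')$ is $\Omega(r)$ and $O(r^3\log r)$.*
2. *For fixed $r\ge2$ and $\varepsilon\to0$, both $\rho(r,\varepsilon,2\varepsilon)$ and $\rho^+(r,\varepsilon,2\varepsilon)$ are*
$$\Omega(\log(1/\varepsilon))\quad\text{and}\quad O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big).$$
*For $r=2$, both are $\Theta(\log(1/\varepsilon))$.*
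3. *If all of $NDF$ is admitted in Definition 2.2, then both numbers are infinite for $r=2$ and $0<\varepsilon<\varepsilon'<1/2$.*

The lower bounds follow from Theorems 3.1 and 3.2 and Proposition 3.1. The upper bounds follow from Corollaries 4.1 and 5.1.

## 3. Tables without Small Common Reducts

In each example the premise holds with $k=1$ and relative tolerance, and the conclusion fails with additive tolerance. Since $E_\phi(A)\le1$, each example applies to both $\rho$ and $\rho^+$.

**Lemma 3.1.** *If $g:\triangle_*\to\mathbb R$ is convex and $g\le e_m$, then $\max(g,e_\partial)=e_\phi$ for some convex $\phi\in NDF$.*

**Proof:**
The maximum is convex and lies between $e_\partial$ and $e_m$. It is therefore the measure of $\phi(s)=t(s)m(s)+(1-t(s))\partial(s)$ for suitable $t(s)\in[0,1]$. Such a combination satisfies Definition 2.1. □

The first table is arranged in levels. An attribute turns each distribution into one from the next lower level. Averaged over the attributes, this leaves the collection of distributions almost unchanged, so no fixed $\phi$ notices much loss. A small set of attributes, however, leaves a pattern which a suitable convex function detects at every level.

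**Theorem 3.1.** *For $0<\varepsilon<\varepsilon'<1$ there is $c>0$ such that, for all large $r$, some table with at most $r$ decision values has the following properties:*

1. *For every $\phi\in NDF$ there is $a\in A$ with $R_\phi(\{a\})\le\varepsilon E_\phi(A)$.*
2. *For every $C\subseteq A$ with $|C|\le cr$ there is a convex $\phi$ with $R_\phi(C)>\varepsilon'$.*

**Proof:**
Write $[n]=\{1,\dots,n\}$ and put

$$\theta=\frac{1-\varepsilon'}4,\quad M=\Big\lceil\frac2\varepsilon\Big\rceil,\quad L=\Big\lceil\frac M\theta\Big\rceil,\quad b=\Big\lfloor\frac{r-1}L\Big\rfloor,\quad N=\Big\lceil\frac{Lb}\theta\Big\rceil,\quad K=\Big\lfloor\frac{\theta b}L\Big\rfloor.$$

For large $r$ we have $b-K\ge1/\theta$ and $K\ge cr\ge1$, for a suitable $c>0$.

The decision values are $0$ and the pairs in $[L]\times[b]$. For $Z\subseteq[L]\times[b]$, a *$Z$-bag* consists of $N$ objects with decision $0$ and one object for each pair outside $Z$. For $0\le i\le L$ and $y\in[b]^L$, let

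$$Z(i,y)=\{(l,x):l\le i,\ x\in[b]\}\cup\{(l,y_l):l>i\}.$$

The universe is a disjoint union of blocks:

- For each $i\in[L]$ and $y\in[b]^L$, the block $(i,y)$ consists of a $Z(i,y)$-bag, called its *core*, and $b$ *extra objects* with decisions $(i,1),\dots,(i,b)$.
- There are $(M-1)b^L$ further blocks, each consisting of $N$ objects with decision $0$.

Let $A=\{a_1,\dots,a_b\}$. The value of $a_x$ names the block of an object and tells whether it is an extra object whose decision has second coordinate $x$. The $A$-classes are thus the cores, the single extra objects and the further blocks.

*Property 1.* Fix $\phi\in NDF$. Let $v(Z)\ge0$ be the size of a $Z$-bag times the value of $e_\phi$ at its distribution. Put $V_i=\sum_yv(Z(i,y))$. Then $V_L=Nb^L$ and

$$|U|E_\phi(A)=\sum_{i=1}^LV_i+(M-1)V_L+Lb^{L+1}\ \ge\ MV_L.$$

In the block $(i,y)$, the $\{a_x\}$-class containing the core is a $Z(i-1,y')$-bag, where $y'$ is $y$ with $y_i$ replaced by $x$. If $x$ and $y$ are uniform and independent, then $y'$ is uniform. Therefore

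$$\frac1b\sum_x|U|E_\phi(\{a_x\})\ge\sum_{i=0}^{L-1}V_i+(M-1)V_L.$$

So some $x$ satisfies $|U|R_\phi(\{a_x\})\le V_L+Lb^{L+1}\le2V_L\le\varepsilon|U|E_\phi(A)$.

*Property 2.* By monotonicity we may assume that $C=\{a_x:x\in X\}$ with $|X|=K$. Call $s$ *clean* iff for each $l\in[L]$ there is $x\in[b]\setminus X$ with $s[(l,x)]=0$. Put $g(s)=s[0]$ for clean $s$, and $g(s)=0$ otherwise. If a proper convex combination of two distributions is clean, then both are clean. Hence $g$ is convex. Let $\phi$ be given by Lemma 3.1.

The block $(i,y)$ splits under $C$ into $K$ singletons and one class of at most $N+Lb$ objects. That class contains every decision $(i,x)$ with $x\notin X$. Its distribution is not clean, so there $e_\phi=e_\partial\le1/(b-K)\le\theta$.

The core itself is clean if no coordinate of $y$ lies in $X$, and then it contributes at least $N$ to $|U|E_\phi(A)$. This happens for at least a $1-LK/b\ge1-\theta$ fraction of the vectors $y$. The $K$ singletons and the further blocks contribute equally under $C$ and $A$. Since $N\ge(1-\theta)(N+Lb)$,

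$$|U|R_\phi(C)\ge Lb^L\big((1-\theta)N-\theta(N+Lb)\big)\ge(1-3\theta)Lb^L(N+Lb).$$

Finally, $|U|\le(L+M)b^L(N+Lb)$ and $L/(L+M)\ge1-\theta$. Thus $R_\phi(C)\ge(1-\theta)(1-3\theta)>\varepsilon'$. □

The second table encodes the familiar gap between fractional and integral set covers.

**Theorem 3.2.** *For all small $\varepsilon>0$ there are $K=\Omega(\log(1/\varepsilon))$ and a table with two decision values such that:*

1. *For every convex $\phi$ there is $a\in A$ with $R_\phi(\{a\})\le\varepsilon E_\phi(A)$.*
2. *For every $C\subseteq A$ with $|C|\le K$ there is a convex $\phi$ with $R_\phi(C)>2\varepsilon$.*

**Proof:**
Choose an integer $n$ with $1/64\le\varepsilon n^2\le1/36$, and let $K=\lfloor\log_{44}n\rfloor$. Since $\binom{16K}K\le(16e)^K\le n$, we can list all $K$-subsets of $[16K]$, with repetitions, as $T_1,\dots,T_n$.

Put $p_i=1/2+i/(8n)$ for $0\le i\le2n$. For each $l\in[n]$ take two groups of $8n$ objects, in which the first decision has frequencies $p_{2l-2}$ and $p_{2l}$. The attribute $a_x$, $x\in[16K]$, reveals $l$. It also reveals the group iff $x\notin T_l$.

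For convex $\phi$, write $e(p)=e_\phi(p,1-p)$ and $D_i=e(p_i)-e(p_{i-1})$. Every nonempty $X\subseteq[16K]$ satisfies

$$R_\phi(\{a_x:x\in X\})=\frac1{2n}\sum_{l:\,X\subseteq T_l}(D_{2l}-D_{2l-1}).\tag{3}$$

The function $e$ is convex, takes values in $[1/2,1]$, and has $e(1/2)=1/2$. Its slopes on $[1/2,3/4]$ therefore lie in $[0,2]$, so $0\le D_1\le\dots\le D_{2n}\le1/(4n)$. Each $T_l$ contains one sixteenth of the indices. Thus the mean of $R_\phi(\{a_x\})$ over $x$ is at most $1/(128n^2)\le\varepsilon/2\le\varepsilon E_\phi(A)$.

For the second property we may assume that $C=\{a_x:x\in T_l\}$. Apply Lemma 3.1 to $g(s)=s[1]+1/2-p_{2l-1}$. Then $D_{2l-1}=0$ and $D_{2l}=1/(8n)$, so (3) gives $R_\phi(C)\ge1/(16n^2)>2\varepsilon$. □

Without convexity no bound is possible.

**Proposition 3.1.** *Let $0<\varepsilon<\varepsilon'<1/2$ and $K\ge1$. Some table with two decision values has Property 1 of Theorem 3.1, while for every $C$ with $|C|\le K$ there is $\phi\in NDF$ with $R_\phi(C)>\varepsilon'$.*

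**Proof:**
Put $\theta=(1/2-\varepsilon')/2$. Take an odd $b\ge2K/\theta$, and let $n=b\lceil2/\varepsilon\rceil$ and $N=\lceil n/\theta\rceil$. Group $i\in[n]$ has $N$ objects, of which $i$ have the second decision. On this group the attribute $a_x$, $x\in[b]$, equals $\lfloor(i+x)/b\rfloor$. The $A$-classes are the groups.

A run of $b$ consecutive groups has the distribution of its middle group. All but $b-1$ groups are the middle of such an $\{a_x\}$-class for exactly one $x$. Hence, for any $\phi\in NDF$, the mean of $R_\phi(\{a_x\})$ is at most $b/n\le\varepsilon E_\phi(A)$.

If $|C|\le K$, there are at most $Kn/b+1\le\theta n$ classes under $C$. Let $\phi$ agree with $\partial$ at their distributions and with $m$ elsewhere. Then $E_\phi(C)=1/2$ and $E_\phi(A)\ge(1-\theta)^2>1/2+\varepsilon'$. □

## 4. Dependence on the Number of Decision Classes

Both upper bounds describe convex measures by linear losses. Fix a table, and let $\mathcal S$ be the finite set of all distributions $s_B(u)$. For convex $\phi$, put $H_\phi=1-e_\phi$ and

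$$\mathcal L_\phi=\{\ell\in[0,\infty)^r:\ \langle\ell,s\rangle\ge H_\phi(s)\text{ for all }s\in\mathcal S\}.$$

This set is convex and contains $\mathbf 1=(1,\dots,1)$. Put $w_B(u)[i]=\min(|U|,1/s_B(u)[i])$, where $1/0=\infty$. Then $w_B\ge\mathbf 1$, and (1) gives $\operatorname{Av}\langle w_B,s_A\rangle\le r$.

**Lemma 4.1.** *For convex $\phi$ and $B\subseteq A$ there is $\ell^\phi_B:U\to\mathcal L_\phi$, constant on $B$-classes, such that $\ell_B^\phi\le w_B$ and $\langle\ell_B^\phi,s_B\rangle=H_\phi(s_B)$.*

**Proof:**
Let $s=s_B(u)$ have support $T$. Then $s$ is in the relative interior of the face spanned by $T$. On that face, the concave function $H_\phi$ has an affine majorant $t\mapsto\sum_{i\in T}\ell[i]t[i]$ which equals it at $s$. Evaluation at the vertices gives $\ell[i]\ge0$. Evaluation at $s$ gives $\ell[i]\le1/s[i]\le|U|$.

Put $\ell[i]=|U|$ for $i\notin T$. Any $t\in\mathcal S$ outside the face has $t[i]\ge1/|U|$ for some $i\notin T$, so $\langle\ell,t\rangle\ge1\ge H_\phi(t)$. □

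These losses may be as large as $|U|$. We remove this dependence by a result on elections.

**Theorem 4.1.** *([9], Theorem 1, for rankings) Let finitely many voters assign real scores to the elements of a finite set $J$, and let $K\ge1$ be an integer. There is $J_0\subseteq J$ with $|J_0|\le K$ such that, for each $j\in J$, the fraction of voters who score $j$ strictly above all members of $J_0$ is less than $32/K$.*

The next result does not require the small sets to be approximate reducts.

**Theorem 4.2.** *For every table with at most $r$ decision values, every $k$ and every $\eta\in(0,1)$, there is $C\subseteq A$ with $|C|=O(kr\eta^{-2}\log(2/\eta))$ such that*

$$E_\phi(C)\ge E_\phi(B)-\eta\quad\text{for all convex }\phi\text{ and all }B\subseteq A\text{ with }|B|\le k.\tag{4}$$

**Proof:**
For each $C\subseteq A$ violating (4), fix one witness $(\phi,B)$. Let $J$ be the finite set of these witnesses, which we may assume nonempty. For $j=(\phi_j,B_j)\in J$, write $\ell_j=\ell_{B_j}^{\phi_j}$. Put $\xi=\eta/10$.

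*Step 1: a common bound on the losses.* Regard the pairs $(u,i)\in U\times[r]$ as voters, who give $j$ the score $\ell_j(u)[i]$. Apply Theorem 4.1 with $K=\lceil32r/\xi\rceil$, and put $\tau_0=\mathbf 1+\sum_{j\in J_0}\ell_j$. For every $j\in J$, the set

$$U_j=\{u:\ell_j(u)\le\tau_0(u)\}$$

then has at least $(1-\xi)|U|$ elements. Let $\ell'_j$ equal $\ell_j$ on $U_j$ and zero elsewhere.

*Step 2: balancing.* We use the exchange argument known from proportional approval voting ([1]). Let $q=\lceil r/\xi\rceil$. Choose $j_1,\dots,j_q\in J$, with repetitions allowed, so that $\tau=\tau_0+\sum_t\ell'_{j_t}$ maximizes $\operatorname{Av}\sum_i\ln\tau[i]$. We claim that, for every $j\in J$,

$$W_j=\sum_i\frac{\ell'_j[i]}{\tau[i]}\quad\text{satisfies}\quad\operatorname{Av}W_j\le4\xi.\tag{5}$$

Put $j_0=j$ and $\tau^+=\tau+\ell'_j$, and let

$$D_t=-\operatorname{Av}\sum_i\ln\big(1-\ell'_{j_t}[i]/\tau^+[i]\big),\qquad t=0,\dots,q.$$

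Maximality gives $D_0\le D_t$ for all $t$. We have $\ell'_{j_t}\le\tau^+/2$, and $-\ln(1-y)\le2y$ on $[0,1/2]$. Hence $\sum_tD_t\le2r$ and $D_0\le2\xi$. Since $\ell'_j\le\tau$, we also have $D_0=\operatorname{Av}\sum_i\ln(1+\ell'_j[i]/\tau[i])\ge\operatorname{Av}W_j/2$. This proves (5).

*Step 3: adding witnesses.* Let $C_0$ be the union of the at most $K+q$ sets $B_j$ chosen so far. The function $\tau$ is constant on $C_0$-classes, and (1) gives $\operatorname{Av}\langle\tau,s_{C_0}\rangle\le1+K+q$. For $C\supseteq C_0$, put

$$\Psi(C)=\operatorname{Av}\sum_i\ln(1+\tau[i]s_C[i])\ge0.$$

By concavity, $\Psi(C_0)\le r\ln(1+(1+K+q)/r)=O(r\log(2/\eta))$.

Suppose that $C\supseteq C_0$ violates (4), with witness $j$. Let $C'=C\cup B_j$, and define on $U$

$$x_i=\tau[i]s_C[i],\quad x'_i=\tau[i]s_{C'}[i],\quad y_i=\frac{1+x'_i}{1+x_i},\quad\delta=\max\big(0,\max_i(1-y_i)\big).$$

Then $0\le\delta<1$ and $(1-\delta)x_i\le1+x'_i$. On $U_j$ we obtain

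$$(1-\delta)H_{\phi_j}(s_C)\le(1-\delta)\langle\ell_j,s_C\rangle\le\langle\ell_j,s_{C'}\rangle+W_j.$$

So $H_{\phi_j}(s_C)-\langle\ell_j,s_{C'}\rangle$ is at most $\delta+W_j$ on $U_j$, and at most $1$ elsewhere. By (1), its average is $E_{\phi_j}(B_j)-E_{\phi_j}(C)>\eta$. With (5), this yields $\operatorname{Av}\delta>\eta-5\xi=\eta/2$.

By (1) again, $\operatorname{Av}y_i=1$. The function $y-1-\ln y$ is nonnegative, and is at least $(1-y)^2/2$ on $(0,1]$. Therefore

$$\Psi(C)-\Psi(C')=\operatorname{Av}\sum_i(y_i-1-\ln y_i)\ge\tfrac12\operatorname{Av}\delta^2\ge\eta^2/8.$$

Starting from $C_0$, we reach a set satisfying (4) after at most $8\Psi(C_0)/\eta^2$ additions. □

**Corollary 4.1.** *For $0<\varepsilon<\varepsilon'<1$ and $\eta=\varepsilon'-\varepsilon$,*

$$\rho^+(r,\varepsilon,\varepsilon')=O(r\eta^{-2}\log(2/\eta)),\qquad\rho(r,\varepsilon,\varepsilon')=O(r^3\eta^{-2}\log(2r/\eta)).$$

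**Proof:**
Apply Theorem 4.2 with error $\eta$ for the first bound. For the second, use error $\eta/r\le\eta E_\phi(A)$. □

**Remark 4.1.** The extra powers of $r$ come only from strategies of very low accuracy. For fixed $\beta>0$, error $\beta\eta$ gives $O(kr)$ attributes which meet the relative tolerance for all convex $\phi$ with $E_\phi(A)\ge\beta$. For $\beta\le\varepsilon'$ this order is optimal, because the functions in Property 2 of Theorem 3.1 have $E_\phi(A)>\varepsilon'$.

## 5. Dependence on the Approximation Degree

For $\varepsilon'=2\varepsilon$, Corollary 4.1 is exponentially far from Theorem 3.2. To narrow the gap, we first find a *random* small set which is good on average for each fixed $\phi$. We then replace it by the union of a few of its values. Below, $\lambda$ is a probability distribution on subsets of $A$, and $\mathbb E_B$ denotes expectation over $B\sim\lambda$.

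**Theorem 5.1.** *For every table with at most $r$ decision values, every $\lambda$ and every $\eta\in(0,1/4]$, there is a union $C$ of*

$$O\big(r^7\log(1/\eta)\log^2(r\log(1/\eta))\big)$$

*sets from the support of $\lambda$ such that*

$$R_\phi(C)\le\tfrac32\,\mathbb E_BR_\phi(B)+\eta\quad\text{for all convex }\phi.\tag{6}$$

**Proof:**
See the Appendices. □

For two classes, the classical decomposition into threshold losses (cf. [17]) gives a sharper bound.

**Proposition 5.1.** *For $r=2$, a union of $O(\log(1/\eta))$ sets suffices in Theorem 5.1.*

**Proof:**
Identify a distribution with its first coordinate $p$. Replace $H_\phi$ by its piecewise linear interpolation with nodes $\mathcal S\cup\{0,1/2,1\}$, which does not change $R_\phi$. This concave function vanishes at $0$ and $1$. It is therefore a nonnegative combination of the functions

$$T_t(p)=\frac{\min(p(1-t),\,t(1-p))}{\min(t,1-t)},$$

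where $t$ ranges over the interior nodes. The coefficients sum to one, since $H_\phi(1/2)=T_t(1/2)=1/2$. So it suffices to prove (6) with $V_t(\cdot)-V_t(A)$ in place of $R_\phi$, where $V_t(B)=\operatorname{Av}T_t(s_B)\in[0,1]$. Note that $V_t$ is nonincreasing under inclusion.

Let $q(t)$ be the least number with $\lambda\{B:V_t(B)\le q(t)\}\ge1/3$. By Markov's inequality,

$$q(t)-V_t(A)\le\tfrac32\,\mathbb E_B\big(V_t(B)-V_t(A)\big).$$

Group the nodes $t\le1/2$ by the value of $\lfloor q(t)/\eta\rfloor$, and represent each group by its least element. Do the same for $t>1/2$, using greatest elements. The function $T_t$ decreases pointwise as $t$ approaches $1/2$ from either side. Hence $V_{t_0}(C)\le q(t_0)$ for a representative $t_0$ implies $V_t(C)\le q(t)+\eta$ throughout its group.

There are at most $2(1/\eta+1)$ representatives. The union of $K$ independent samples from $\lambda$ fails for a given one with probability at most $(2/3)^K$. Thus $K=O(\log(1/\eta))$ suffices. □

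**Corollary 5.1.** *For $r\ge2$ and $0<\varepsilon<1/2$, both $\rho(r,\varepsilon,2\varepsilon)$ and $\rho^+(r,\varepsilon,2\varepsilon)$ are*

$$O\big(r^7\log(r/\varepsilon)\log^2(r\log(r/\varepsilon))\big).$$

*For $r=2$ they are $O(\log(1/\varepsilon))$.*

**Proof:**
Consider the vectors $(R_\phi(B)-\varepsilon E_\phi(A))_{|B|\le k}$ for all convex $\phi$. They form a convex set, because mixtures of convex decision functions are convex decision functions and $E_\phi$ is linear in $\phi$. By the premise of Definition 2.2, this set misses the open positive orthant.

A separating hyperplane gives a distribution $\lambda$ on sets of at most $k$ attributes such that $\mathbb E_BR_\phi(B)\le\varepsilon E_\phi(A)$ for all convex $\phi$. Apply Theorem 5.1 or Proposition 5.1 with $\eta=\varepsilon/(2r)\le\varepsilon E_\phi(A)/2$. For $\rho^+$, replace $\varepsilon E_\phi(A)$ by $\varepsilon$ throughout. □

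## 6. Conclusions

Attributes can be selected before the reasoning strategy is known, provided that its measure is convex and the tolerance is relaxed. The price does not depend on the size of the table. For fixed additive tolerances it is linear in the number of decision classes. For a fixed number of classes and doubled tolerance it is almost logarithmic in $1/\varepsilon$. For unrestricted normalized decision functions it is unbounded.

Two gaps remain. For relative tolerances, the order in $r$ is determined only for strategies whose accuracy is bounded away from zero. For $r\ge3$, the bounds in $\varepsilon$ differ by a factor $(\log\log(1/\varepsilon))^2$. We do not know whether $\rho(r,\varepsilon,2\varepsilon)=O(r+\log(1/\varepsilon))$.

## 7. Appendix 1 – Stable Selection from Nested Sets

In Theorem 5.1, a violating function $\phi$ may depend on the sampled sets. We handle this by a random choice whose distribution depends very little on the sample, as in adaptive data analysis ([5]).

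**Definition 7.1.** A *chain of length $h$* is a sequence $Q_0\subseteq\dots\subseteq Q_h$ of nonempty sets. Two such chains *interlace*, written $Q\sim Q'$, iff $Q_i\subseteq Q'_{i+1}$ and $Q'_i\subseteq Q_{i+1}$ for all $i<h$. A rule assigning a probability distribution $\sigma_Q$ to each chain has *spread at most $\beta$* iff

$$\sum_x\sup_{Q'\sim Q}\sigma_{Q'}(x)\le\beta\quad\text{for every }Q.$$

The first lemma is a form of the exponential mechanism ([13]).

**Lemma 7.1.** *Let $\kappa>0$, and let the integer $c\ge2$ satisfy $2Me^{-\kappa(c-1)}\le\kappa$. For chains $J$ of length $c$ with $|J_c|\le M$, there is a rule of spread at most $e^{3\kappa}$ which always selects a point of $J_{c-1}$.*

**Proof:**
Select $x$ with probability proportional to $\sum_{i<c}e^{-\kappa i}\,1[x\in J_i]$. Put $Z=\sum_{i\le c-2}e^{-\kappa i}|J_i|\ge1$.

If $J'\sim J$, then the normalizing constant for $J'$ is at least $e^{-\kappa}Z$. The weight of $x$ for $J'$ is at most $\sum_{i<c}e^{-\kappa i}\,1[x\in J_{i+1}]$. These upper bounds sum over $x$ to at most $e^\kappa(Z+2Me^{-\kappa(c-1)})$. So the spread is at most $e^{2\kappa}(1+\kappa)\le e^{3\kappa}$. □

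The next proof uses two ideas from private learning: selecting a scale before a point ([3]), and treating coordinates in turn ([2]).

**Lemma 7.2.** *For integers $r\ge2$ and $N\ge4$ there is $h=O(r^2\log(r\log N))$ with the following property. For chains $Q$ of length $h$ of convex subsets of $[0,N]^r$, there is a rule of spread at most $9/8$ which always selects a point $x\in\{0,\dots,N\}^r$ such that $\|x-z\|_\infty\le1/2$ for some $z\in Q_{h-1}$.*

**Proof:**
Put $\kappa=1/(96r)$. Choose $c=O(r\log(r\log N))$ satisfying the condition of Lemma 7.1 for $M=\max(1+\log_2(N+1),\,4c+3)$. Let $h=3cr$.

*The rule.* Let $I_i$ be the set of integers $x$ for which the slab $\{z:|z[1]-x|\le1/2\}$ meets $Q_i$. It is a nonempty interval in $\{0,\dots,N\}$. Put $n_i=\lfloor\log_2|I_i|\rfloor$. First apply Lemma 7.1 to the chain

$$J_i=\{n_{c-i},n_{c-i}+1,\dots,n_{c+i}\},\qquad 0\le i\le c.$$

This gives an integer $n$ with $n_1\le n\le n_{2c-1}$. Then apply it to the chain

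$$P_i=\{x\in I_{2c+i}:\ 2^n\text{ divides }x,\ |x-\min I_0|\le(2i+1)2^n\},\qquad0\le i\le c.$$

Here $|P_c|\le4c+3$. The set $P_0$ is nonempty, since $I_{2c}$ contains $2^n$ consecutive integers including $\min I_0$.

The selected integer is the first coordinate of the output. Its slab meets $Q_{3c-1}$. Intersect $Q_{3c},\dots,Q_h$ with this slab, and repeat the procedure on the resulting chain for the second coordinate, and so on. After $r$ rounds, the intersection of all the slabs meets $Q_{h-1}$.

*The spread.* Fix $Q$, let $Q'\sim Q$, and use primes for the objects constructed from $Q'$. The intervals $I_i$ and $I'_i$ interlace, so $J\sim J'$.

Let $n$ be a possible first outcome for $Q'$. Then $n\le n'_{2c-1}\le n_{2c}$, so the sets $P_i$ formed from $Q$ with this $n$ are nonempty too. Both $\min I_0$ and $\min I'_0$ lie in $I'_1$, and $|I'_1|<2^{n+1}$. Hence $P\sim P'$.

The slab selected for $Q'$ meets $Q'_{3c-1}\subseteq Q_{3c}$. So the two chains passed to the next round consist of nonempty convex sets and interlace.

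Thus, at each of the $2r$ selections, the chain used for $Q'$ interlaces a chain determined by $Q$ and the earlier outcomes. Sum the suprema of the probabilities of complete outcome sequences, starting with the last selection. Lemma 7.1 bounds the total, and hence the spread, by $e^{6\kappa r}=e^{1/16}<9/8$. □

## 8. Appendix 2 – The proof of Theorem 5.1

We use the following uniform convergence bound ([12]). For a family of events of VC dimension $D$, and $\delta,\zeta\in(0,1)$, a sample of size $O((D+\log(1/\zeta))/\delta^2)$ estimates all their probabilities within $\delta$, with probability at least $1-\zeta$.

If $\ell:U\to\mathcal L_\phi$ is constant on $C$-classes, then (1) gives

$$R_\phi(C)\le\operatorname{Av}\big(\langle\ell,s_A\rangle-H_\phi(s_A)\big),\tag{7}$$

with equality for $\ell=\ell_C^\phi$. Put $\gamma=1/8$.

*Step 1: bounding the losses.* Draw $B_1,\dots,B_{K_0}$ independently from $\lambda$, where $K_0\ge2$. Let $\tau(u)$ be the coordinatewise maximum of the vectors $w_{B_t}(u)$, and put $\omega(u)=\langle\tau(u),s_A(u)\rangle$. Then $\omega\le\sum_t\langle w_{B_t},s_A\rangle$, so $\operatorname{Av}\omega\le rK_0$.

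Call $B$ *usable at $u$* iff $w_B(u)\le\tau(u)$. Call $u$ *exceptional* iff the sets usable at $u$ have $\lambda$-measure less than $1-\gamma$.

For fixed $u$ and $i$, let $y$ be the largest number with $\lambda\{B:w_B(u)[i]\ge y\}>\gamma/r$. If one of the samples reaches $y$, then $\lambda\{B:w_B(u)[i]>\tau(u)[i]\}\le\gamma/r$. So $u$ is exceptional with probability at most $r(1-\gamma/r)^{K_0}$.

An exceptional object stays exceptional when $B_t$ is omitted from the sample, and the latter event is independent of $B_t$. Hence the expectation of $\operatorname{Av}(\omega\cdot1[\text{exceptional}])$ is at most $r^2K_0(1-\gamma/r)^{K_0-1}$. For a suitable $K_0=O(r\log(r/\eta))$, we can therefore fix a sample with

$$\operatorname{Av}(\omega\cdot1[\text{exceptional}])\le\eta/2.\tag{8}$$

Let $C_0$ be its union. The function $\tau$ is now fixed, and is constant on $C_0$-classes.

*Step 2: averaging the violating functions.* Put $N=\lceil6rK_0/\eta\rceil$, take $h$ from Lemma 7.2, and let $\delta=\gamma/((r+1)(h+1))$. Let $K_1=O((r+\log N)/\delta^2)$ be the sample size for uniform convergence with $D=r+1$ and $\zeta=1/N$. The number $K_0+K_1$ is within the claimed bound.

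Let $S$ be a sequence of $K_1$ independent samples from $\lambda$, and let $C_S$ be the union of $C_0$ with its members. Suppose that for every possible $S$ there is a convex $\phi_S$ for which $C_S$ violates (6). Then

$$\mathbb E_SR_{\phi_S}(C_S)>\tfrac32\,\mathbb E_S\mathbb E_BR_{\phi_S}(B)+\eta.\tag{9}$$

We will contradict (9). Define

$$\bar H=\mathbb E_SH_{\phi_S},\qquad\bar\ell_B=\mathbb E_S\ell_B^{\phi_S},\qquad\bar{\mathcal L}(\tau)=\{\mathbb E_Sv_S:\ v_S\in\mathcal L_{\phi_S},\ v_S\le\tau\text{ for all }S\}.$$

These objects do not depend on the value taken by $S$. The set $\bar{\mathcal L}(\tau)$ is a convex subset of the box $[0,\tau]$. If $B$ is usable at $u$, then $\bar\ell_B(u)\in\bar{\mathcal L}(\tau(u))$.

*Step 3: constructing chains.* Fix $u$ and write $\tau=\tau(u)$. For $s\in\mathcal S$, put

$$f_B(s)=\langle\bar\ell_B(u),s\rangle-\bar H(s)\ge0.$$

For a distribution $\nu$ on subsets of $A$, let $q^\nu_s$ be the quantile function of $f_B(s)$ under $B\sim\nu$. For $\alpha\in(0,1]$, define

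$$G^\nu_\alpha(s)=\int_0^\alpha q_s^\nu(t)\,dt,\qquad Q^\nu(\alpha)=\Big\{z\in\bar{\mathcal L}(\tau):\ \langle z,s\rangle-\bar H(s)\le\frac{G^\nu_\alpha(s)}{1-2\gamma}\text{ for all }s\in\mathcal S\Big\}.$$

The sets $Q^\nu(\alpha)$ are convex and increase with $\alpha$.

We claim that $Q^\lambda(\alpha)\ne\emptyset$ if $u$ is not exceptional and $\alpha\ge1-\gamma/(r+1)$. By Helly's theorem, it suffices to satisfy any $r+1$ of the constraints, say those for $s_0,\dots,s_r$, inside $\bar{\mathcal L}(\tau)$.

For each $l$, choose weights $p_l(B)\in[0,1]$ which select the lowest $\alpha$ fraction of the values $f_B(s_l)$. Thus $\mathbb E_Bp_l(B)=\alpha$ and $\mathbb E_B[p_l(B)f_B(s_l)]=G_\alpha^\lambda(s_l)$. Put $p(B)=\min_lp_l(B)$ for usable $B$, and $p(B)=0$ otherwise. Then $\mathbb E_Bp(B)\ge1-2\gamma$. The point $\mathbb E_B[p(B)\bar\ell_B(u)]/\mathbb E_Bp(B)$ lies in $\bar{\mathcal L}(\tau)$ and satisfies all $r+1$ constraints. This proves the claim.

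Let $\nu_S$ be the empirical distribution of $S$. Call $S$ *typical for $u$* iff $\nu_S$ and $\lambda$ differ by at most $\delta$ on every event $\{B:f_B(s)\le t\}$. These events are preimages of half-spaces of $\mathbb R^r$ under $B\mapsto\bar\ell_B(u)$, so their VC dimension is at most $r+1$. Hence $S$ is typical for $u$ with probability at least $1-1/N$.

For typical $S$ and $0<t\le1-\delta$, we have $q_s^{\nu_S}(t)\le q_s^\lambda(t+\delta)$, and the same with the two distributions exchanged. Since the quantiles are nonnegative, it follows that

$$Q^{\nu_S}(\alpha)\subseteq Q^\lambda(\alpha+\delta),\qquad Q^\lambda(\alpha)\subseteq Q^{\nu_S}(\alpha+\delta)\qquad(\alpha\le1-\delta).$$

Put $Q_i^\nu=Q^\nu(1-(h-i)\delta)$ for $0\le i\le h$. Note that $1-(h+1)\delta=1-\gamma/(r+1)$. So, if $u$ is not exceptional and $S$ is typical for $u$, then $Q^{\nu_S}$ and $Q^\lambda$ are interlacing chains of nonempty sets.

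*Step 4: selecting losses.* Identify the box $[0,\tau]$ with $[0,N]^r$ by rescaling coordinates. For each grid point $x$ within $1/2$ of a point of $\bar{\mathcal L}(\tau)$ in the maximum norm, fix one such point and a representation of it:

$$z(\tau,x)=\mathbb E_Sv_S(\tau,x),\qquad v_S(\tau,x)\in\mathcal L_{\phi_S},\quad v_S(\tau,x)\le\tau.$$

If $Q_0^{\nu_S}\neq\emptyset$, let $\sigma_{S,u}$ be the distribution which Lemma 7.2 assigns to $Q^{\nu_S}$, and put

$$b_S(u)=\sum_x\sigma_{S,u}(x)\,v_S(\tau(u),x).$$

Otherwise put $b_S(u)=\mathbf 1$. In both cases $b_S(u)\in\mathcal L_{\phi_S}$ and $b_S(u)\le\tau(u)$. The vector $b_S(u)$ depends on $u$ only through $\tau(u)$ and the vectors $\bar\ell_B(u)$ for $B$ in $S$. It is therefore constant on $C_S$-classes, and (7) applies to it.

Fix a non-exceptional $u$, and write $s=s_A(u)$ and $\tau=\tau(u)$. Let $\sigma^*(x)$ be the maximum of $\sigma_{S,u}(x)$ over all $S$ typical for $u$. Lemma 7.2 gives $\sum_x\sigma^*(x)\le9/8$.

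If $\sigma^*(x)>0$, then for some typical $S$ the point $x$ is within $1/2$ of a point $z'\in Q_{h-1}^{\nu_S}\subseteq Q^\lambda(1)$. In the original coordinates this gives $z(\tau,x)\le z'+\tau/N$. Since $G_1^\lambda(s)=\mathbb E_Bf_B(s)$, we obtain

$$\mathbb E_S\big[\langle v_S(\tau,x),s\rangle-H_{\phi_S}(s)\big]=\langle z(\tau,x),s\rangle-\bar H(s)\le\tfrac43\,\mathbb E_Bf_B(s)+\omega(u)/N.\tag{10}$$

The expression in brackets is nonnegative for every $S$. To bound the contribution of typical samples, we may therefore replace $\sigma_{S,u}$ by $\sigma^*$ and then extend the expectation to all $S$. Samples that are not typical contribute at most $\omega(u)/N$. As $\frac98\cdot\frac43=\frac32$, inequality (10) yields

$$\mathbb E_S\big[\langle b_S(u),s\rangle-H_{\phi_S}(s)\big]\le\tfrac32\,\mathbb E_Bf_B(s)+3\omega(u)/N.$$

For exceptional $u$, the left side is at most $\omega(u)$.

Now average over $u$. By the equality case of (7), the average of $f_B(s_A(u))$ is $\mathbb E_SR_{\phi_S}(B)$. Using (7) for $b_S$, together with (8), we get

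$$\mathbb E_SR_{\phi_S}(C_S)\le\tfrac32\,\mathbb E_S\mathbb E_BR_{\phi_S}(B)+\frac{3rK_0}N+\frac\eta2\le\tfrac32\,\mathbb E_S\mathbb E_BR_{\phi_S}(B)+\eta.$$

This contradicts (9), so some $C_S$ satisfies (6). □
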